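# THE ONSET OF SPARSE ELLIPTIC OPTIMAL CONTROLS IN MEASURE SPACE: NEEDLES, SHELLS, AND DISCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded desired state, the optimal measure-valued control of the Poisson equation contains no Dirac masses. We determine what appears in their place when the cost parameter $\alpha$ drops just below the value $\alpha_0$ at which the control vanishes. We assume that the modulus of the adjoint state of the zero control has a single, nondegenerate global maximum, near which the desired state is smooth. In two dimensions, if the Hessian at this point has distinct eigenvalues, the support of the control is exactly one smooth arc. Its length is asymptotic to $C\exp(-c/(\alpha_0-\alpha))$, with explicit constants, and the rescaled control tends to the arcsine law. In three dimensions the rescaled control tends to the equilibrium measure of an ellipsoid if the eigenvalues satisfy the strict triangle inequality, and to that of a flat elliptic disc otherwise. In both dimensions the maximum norm of the optimal state jumps at $\alpha_0$.

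**Key words.** optimal control, sparsity, measure space, biharmonic obstacle problem, equilibrium measure

**AMS subject classifications.** 49K20, 35R35, 35J86, 31B30, 65N30

## 1. Introduction

We study how the solution $(\bar q_\alpha,\bar u_\alpha)$ of the problem

$$\text{Minimize}\quad \frac12\|u-u_d\|_{L^2(\Omega)}^2+\alpha\|q\|_{\mathcal M(\Omega)},\qquad q\in\mathcal M(\Omega),\tag{1.1}$$

subject to

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.2}$$

depends on $\alpha>0$. The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, convex, and of class $C^{2,\beta}$. The control space is $\mathcal M(\Omega)=C_0(\Omega)^*$, and $u_d\in L^2(\Omega)$. Let $S$ be the solution operator of (1.2), let $G$ be its Green's function, and put $p=Su_d$. The optimal control vanishes exactly when $\alpha\ge\alpha_0:=\|p\|_{L^\infty(\Omega)}$.

The problem was introduced in [7] and discretized in [5]. For operators with smooth kernels, a nondegenerate extremum of the adjoint state carries at most one Dirac mass; cf. [8]. One would therefore expect a small point source to appear at the maximum of $|p|$ when $\alpha$ falls below $\alpha_0$. However, Pieper and Vexler [12, Theorem 2.5] proved that $\|\bar u_\alpha\|_{L^\infty(\Omega)}\le\|u_d\|_{L^\infty(\Omega)}$, which excludes point sources for bounded data. We ask what appears instead.

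Suppose that $|p|$ has a single maximum point $x_*$, that $p(x_*)>0$, and that $u_d$ is smooth near $x_*$. Suppose also that $-\nabla^2p(x_*)$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$. Put $\varepsilon=\alpha_0-\alpha$ and $k_0=\|G(x_*,\cdot)\|^2_{L^2(\Omega)}$. As $\varepsilon\downarrow0$, the control has mass asymptotic to $\varepsilon/k_0$, and its shape is as follows.

For $d=2$ and $\lambda_1<\lambda_2$, the support is a single smooth arc of length

$$L\sim C_0\exp\Big(-\frac{4\pi\lambda_1k_0}{\varepsilon}\Big).\tag{1.3}$$

The control is distributed on this "needle" according to the arcsine law, up to an exponentially small relative error.

For $d=3$, the support has diameter of order $\varepsilon$. The rescaled control converges to the equilibrium measure of

$$\text{a solid ellipsoid if }\lambda_3<\lambda_1+\lambda_2,\qquad\text{a flat elliptic disc if }\lambda_3\ge\lambda_1+\lambda_2.\tag{1.4}$$

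In the first case the limit measure is carried by the surface of the ellipsoid.

In both dimensions the state appears with positive height:

$$\lim_{\alpha\uparrow\alpha_0}\|\bar u_\alpha\|_{L^\infty(\Omega)}=\kappa:=\min\Big\{\sum_{i\le d}\lambda_i,\ 2\sum_{i<d}\lambda_i\Big\}.\tag{1.5}$$

The analysis of the shapes is local. It also describes any new piece of the control that emerges from a nondegenerate contact point at a later value of $\alpha$. In three dimensions we prove convergence of the measures, of the convex hulls of their supports, and of the states. We do not prove that the support is connected or smooth there.

The adjoint state solves an obstacle problem for $\Delta^2$, and the closest earlier results concern that problem. Frehse [9] proved $C^{1,1}$-regularity. Caffarelli and Friedman [2] proved $C^2$-regularity in the plane. They also showed that the planar contact set is locally contained in a $C^1$-curve where the Laplacians of solution and obstacle differ. Lemma 2.2 and the first step of the proof of Theorem 3.1 adapt their ideas. In mechanics, Galin [10] found elliptic contact regions for a paraboloid pressed onto a plate, and Argatov [1] used this solution in formal matched expansions. We claim no novelty for the planar model profiles.

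Ellipsoidal minimizers and their collapse to lower dimension are also known for interaction energies [3, 4]. Spherical minimizers for the Riesz kernel of the bi-Laplacian are studied in [6]. We take the decomposition of the kernel into plane waves from [4]. Our proof of connectedness is a fourth order, curved analogue of the classical convexity argument for weighted equilibrium measures on the line [13, Chapter IV]. We know of no earlier proof that the support is one smooth arc, or of (1.3)–(1.5).

Section 2 reduces the optimality system to a local problem, which is analyzed for $d=2$ in section 3 and for $d=3$ in section 4. Section 5 derives the asymptotics in $\varepsilon$, and section 6 treats equal eigenvalues in the plane. Section 7 draws a consequence for finite elements, and section 8 gives explicit examples.

## 2. Optimality system and localization

The adjoint state $\bar z_\alpha=S(\bar u_\alpha-u_d)$ belongs to $H^2(\Omega)\cap H_0^1(\Omega)$. By [12, Theorem 2.2 and Remark 2.3],

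$$|\bar z_\alpha|\le\alpha,\qquad\operatorname{supp}\bar q_\alpha^{\pm}\subset\{\bar z_\alpha=\mp\alpha\},\tag{2.1}$$

$$(Sq-\bar u_\alpha,\bar u_\alpha-u_d)+\alpha\big(\|q\|_{\mathcal M}-\|\bar q_\alpha\|_{\mathcal M}\big)\ge0\quad\text{for all }q\in\mathcal M(\Omega).\tag{2.2}$$

Fix $\alpha_*>0$, and denote the corresponding solution by $(\bar q_*,\bar u_*,\bar z_*)$.

*Assumption 1.* The point $x_*\in\Omega\setminus\operatorname{supp}\bar q_*$ satisfies $\bar z_*(x_*)=-\alpha_*$. Near $x_*$, the function $u_d$ is of class $C^\infty$ if $d=2$ and Hölder continuous if $d=3$. The matrix $H=\nabla^2\bar z_*(x_*)$ is positive definite.

We choose coordinates with $x_*=0$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, $\lambda_1\le\dots\le\lambda_d$, and define $\kappa$ as in (1.5). Put $f=\alpha_*+\bar z_*$. Fix a small ball $B$ centered at $0$ such that $\overline{2B}\subset\Omega\setminus\operatorname{supp}\bar q_*$, the stated regularity holds near $\overline{2B}$, and $0<f<\alpha_*$ on $\overline{2B}\setminus\{0\}$. We write

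$$\mu=\bar q_\alpha|_{2B},\qquad m=\|\mu\|_{\mathcal M},\qquad\Sigma=\operatorname{supp}\mu,\qquad D=\operatorname{diam}\Sigma .$$

All limits are taken as $\alpha\to\alpha_*$ *through values for which $\mu\neq0$*. All statements refer to such values close to $\alpha_*$, and constants are independent of $\alpha$.

We use the fundamental solutions of $-\Delta$ and $\Delta^2$,

$$N(x)=-\frac{\ln|x|}{2\pi},\quad K(x)=\frac{|x|^2(\ln|x|-1)}{8\pi}\quad(d=2),\qquad N(x)=\frac1{4\pi|x|},\quad K(x)=-\frac{|x|}{8\pi}\quad(d=3).$$

They satisfy $-\Delta K=N$. With $\omega=x/|x|$,

$$\nabla^2K=-\frac N2\,\mathrm{Id}+\frac{2\omega\omega^T-\mathrm{Id}}{8\pi}\quad(d=2),\qquad\nabla^2K=-\frac N2(\mathrm{Id}-\omega\omega^T)\quad(d=3).\tag{2.3}$$

Finally, set $w=\alpha+\bar z_\alpha$, $f_\alpha=w-K*\mu$, and $U=N*\mu$.

**Lemma 2.1.** *Under Assumption 1, we have $\mu\ge0$ and $m\to0$, and $\Sigma$ shrinks to $\{0\}$. Moreover,*

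$$w=f_\alpha+K*\mu\ge0\ \text{ in }B,\qquad w=0\ \text{ on }\Sigma.\tag{2.4}$$

*The functions $f_\alpha-f$ and $\bar u_\alpha-\bar u_*-U$ tend to zero in $C^k(\bar B)$ for every $k$.*

*Proof.* Adding the inequalities (2.2) for $\alpha$ and $\alpha_*$, each tested with the other control, gives

$$\|\bar u_\alpha-\bar u_*\|_{L^2}^2\le(\alpha-\alpha_*)\big(\|\bar q_*\|_{\mathcal M}-\|\bar q_\alpha\|_{\mathcal M}\big).$$

Since $\alpha\|\bar q_\alpha\|_{\mathcal M}\le\frac12\|u_d\|_{L^2}^2$, the states converge in $L^2(\Omega)$, and the adjoint states converge uniformly. Now (2.1) and the choice of $B$ show that $\mu\ge0$, that $\Sigma$ shrinks to $\{0\}$, and that (2.4) holds. For $\chi\in C_c^\infty(2B)$ with $\chi=1$ on $B$, we get $m=(\bar u_\alpha-\bar u_*,-\Delta\chi)\to0$.

In $2B$ we have $\Delta^2(w-f)=\mu$. Thus $f_\alpha-f$ is biharmonic there and tends to zero uniformly. Interior estimates give convergence of all derivatives on $\bar B$. Finally, $\bar u_\alpha-\bar u_*-U=-\Delta(f_\alpha-f)$. ∎

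In particular, $\nabla^2f_\alpha=H+o(1)$ uniformly on sets shrinking to $\{0\}$. We denote the barycenter of $\mu$ by $x_\alpha$.

**Lemma 2.2.** *Under Assumption 1, the measure $\mu$ has no atoms, $w\in C^{1,1}(B)$, and*

$$\sup_{\mathbb R^d}U\le\kappa+o(1),\qquad\nabla w=0\ \text{ on }\Sigma,\qquad\int\nabla f_\alpha\,d\mu=0.\tag{2.5}$$

*If $d=3$, then $D\le cm$. If $d=2$, there are a unit vector $e$ and a point $x'\in\operatorname{conv}\Sigma$ such that*

$$\frac m{4\pi}\ln\frac1D=\partial_{ee}f_\alpha(x')+O(m),\tag{2.6}$$

*and we have $m\ln(1/D)\to4\pi\lambda_1$ and $\sup U\to\kappa$.*

*Proof.* Let $x\in\Sigma$ and let $e$ be a unit vector. By (2.4), the symmetric second difference quotients of $w$ at $x$ in direction $e$ are nonnegative. The kernel $K$ is concave on $B_{1/2}(0)$, so the corresponding quotients of $-K$ at $x-y$, $y\in\Sigma$, are nonnegative too. They tend to $-\partial_{ee}K(x-y)$ for $y\ne x$ and to $+\infty$ for $y=x$. Fatou's lemma gives $\mu(\{x\})=0$ and

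$$\int-\partial_{ee}K(x-y)\,d\mu(y)\le\partial_{ee}f_\alpha(x).$$

For $d=2$ we have $-\partial_{11}K\ge\frac12N-\frac1{8\pi}$. For $d=3$ we have $-(\partial_{11}+\partial_{22})K\ge\frac12N$ and $-\Delta K=N$. Hence $U\le\kappa+o(1)$ on $\Sigma$.

An upper bound for the logarithmic or Newtonian potential of a compactly supported positive measure holds everywhere if it holds on the support [11, Theorems 1.6 and 1.10]. This proves the first assertion in (2.5). By (2.3) it follows that $w\in C^{1,1}(B)$, and so $\nabla w=0$ on $\Sigma$. Integrating this identity against $\mu$ gives the third assertion, because $\nabla K$ is odd.

Now take $x,y\in\Sigma$ with $x-y=De$ and $|e|=1$. The mean value theorem gives a point $x'$ between them such that

$$D\,\partial_{ee}f_\alpha(x')=-e\cdot\big(\nabla K*\mu(x)-\nabla K*\mu(y)\big).$$

For $d=3$ the right-hand side is at most $m/(4\pi)$, so $D\le cm$. For $d=2$ we have $\nabla K(\zeta)=\frac{\ln D}{4\pi}\zeta+O(D)$ for $|\zeta|\le D$, which yields (2.6). On $\Sigma$ we then obtain

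$$2\lambda_1-o(1)\le\frac m{2\pi}\ln\frac1D\le U\le2\lambda_1+o(1).$$

Since $\kappa=2\lambda_1$ in the plane, the remaining claims follow. ∎

## 3. The two-dimensional case

For a symmetric matrix $P$, let $\Lambda(P)$ denote its smallest eigenvalue. Let $d\sigma(\xi)=\pi^{-1}(1-\xi^2)^{-1/2}d\xi$ be the arcsine law on $[-1,1]$.

**Theorem 3.1.** *Let $d=2$, let Assumption 1 hold with $\lambda_1<\lambda_2$, and let $\alpha$ be close to $\alpha_*$ with $\mu\ne0$. Then there are an interval $\mathcal I=[t_0-\ell,t_0+\ell]$ with $\ell>0$, a curve $\gamma(t)=(t,\eta(t))$ with $\eta\in C^\infty(\mathcal I)$, and a positive function $g\in C^\infty([-1,1])$ such that $\Sigma=\gamma(\mathcal I)$ and*

$$\int\varphi\,d\mu=m\int_{-1}^1\varphi\big(\gamma(t_0+\ell\xi)\big)\,g(\xi)\,d\sigma(\xi)\qquad\text{for all continuous }\varphi.$$

*Moreover, $\|\eta'\|_\infty\to0$, and for every $k$*

$$\|\eta\|_{C^k(\mathcal I)}\le c_k,\qquad\|g-1\|_{C^k([-1,1])}\le c_k\,\ell/m .$$

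*The length of $\Sigma$ is*

$$L=\big(4e^{-1/2}+o(1)\big)\exp\Big(-\frac{4\pi}m\Lambda\big(\nabla^2f_\alpha(x_\alpha)\big)\Big).\tag{3.1}$$

*Proof. Step 1: The support lies on a graph.* Let $r=\max_{x\in\Sigma}|x|$. By (2.3) and (2.5), almost everywhere in the square $[-3r,3r]^2$,

$$\partial_{22}w\ge\lambda_2-\lambda_1-o(1),\qquad\partial_{12}w=o(1).$$

The Lipschitz function $\partial_2w$ vanishes on $\Sigma$. It is therefore positive on the upper side of the square and negative on the lower side, and it increases strictly in $x_2$. Its zero set in the square is thus a graph $\gamma(t)=(t,\eta(t))$ with Lipschitz constant $o(1)$, and this graph contains $\Sigma$.

Let $\rho$ be the projection of $\mu$ onto the first axis, and let $\mathcal I=[t_0-\ell,t_0+\ell]$ be the convex hull of $\operatorname{supp}\rho$. The measure $\rho$ has no atoms, so $\ell>0$. Moreover, $2\ell\sim D$.

*Step 2: The support has no gaps.* Suppose that $(t_-,t_+)$ is a component of $\mathcal I\setminus\operatorname{supp}\rho$. The function $V=w\circ\gamma$ is nonnegative and of class $C^1$, with $V'=\partial_1w\circ\gamma$. Both $V$ and $V'$ vanish at $t_\pm$.

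For $t_-<t<t_+$, the function $w$ is smooth near $\gamma(t)$, and so $\eta$ is smooth by the implicit function theorem. Put $\tau=(1,\eta')$. Differentiating $\partial_2w\circ\gamma=0$ twice gives

$$\nabla^2w[\tau,e_2]=0,\qquad\nabla^3w[\tau,\tau,e_2]=-\eta''\,\partial_{22}w .$$

Hence the terms containing $\eta'''$ and $\eta''''$ drop out of the fourth derivative of $V$, and

$$\begin{aligned}V''''&=\nabla^4w[\tau,\tau,\tau,\tau]+6\eta''\,\nabla^3w[\tau,\tau,e_2]+3(\eta'')^2\partial_{22}w\\&=\nabla^4w[\tau,\tau,\tau,\tau]-3(\eta'')^2\partial_{22}w\ \le\ \nabla^4w[\tau,\tau,\tau,\tau].\end{aligned}$$

The tensor $\nabla^4K$ is homogeneous of degree $-2$, and $\partial_1^4K(\pm e_1)=-1/(4\pi)$. For $y\in\Sigma$, the vector $\gamma(t)-y$ has length at most $2D$ and direction within $o(1)$ of $\pm e_1$. Also $\tau=e_1+o(1)$. Therefore

$$V''''\le c-\frac m{32\pi D^2}<0,$$

where the last inequality holds because $D$ is exponentially small in $1/m$.

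Thus $V''$ is strictly concave on $(t_-,t_+)$. In particular $V\not\equiv0$ there, so there are $t_1<t_2$ in this interval with $V'(t_1)>0>V'(t_2)$. By the mean value theorem, $V''$ takes a positive value in $(t_-,t_1)$, a negative value in $(t_1,t_2)$, and a positive value in $(t_2,t_+)$. This contradicts concavity. Hence $\Sigma=\gamma(\mathcal I)$.

*Step 3: The arc is smooth.* For $v\in\mathbb R$, $\phi\in L^\infty(\mathcal I)$, and $s\neq t$ in $\mathcal I$, put

$$F(v)=\frac1{8\pi(1+v^2)}\begin{pmatrix}1-v^2&2v\\2v&v^2-1\end{pmatrix},\qquad\phi_s(t)=\int_0^1\phi\big(s+\vartheta(t-s)\big)\,d\vartheta,$$

$$P_\phi(t)=\nabla^2f_\alpha(\gamma(t))+\int_{\mathcal I}F(\phi_s(t))\,d\rho(s).$$

Note that $F(v)=(2\omega\omega^T-\mathrm{Id})/(8\pi)$ for $\omega$ parallel to $(1,v)$, and that $(\eta')_s(t)$ is the slope of the chord from $\gamma(s)$ to $\gamma(t)$. We abbreviate $P=P_{\eta'}$.

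The map $t\mapsto\nabla K(\gamma(t)-\gamma(s))$ is absolutely continuous, with derivative bounded by $c(1+|\ln|t-s||)$. By Fubini's theorem we may differentiate the identity $\nabla w\circ\gamma=0$ on $\mathcal I$ under the integral sign. With (2.3), this gives

$$P(t)\,\tau(t)=\tfrac12U(\gamma(t))\,\tau(t)\quad\text{for almost every }t\in\mathcal I.$$

For symmetric matrices near $H$, the eigenvalue $\Lambda$ is simple and has an eigenvector $(1,\Theta)$. Both $\Lambda$ and $\Theta$ are smooth functions of the matrix. Since $P=H+o(1)$ and $\tau=e_1+o(1)$, we conclude that

$$\eta'=\Theta(P),\qquad U\circ\gamma=2\Lambda(P)\qquad\text{almost everywhere in }\mathcal I.\tag{3.2}$$

Keep $\gamma$ and $\rho$ fixed, and consider the map $\mathcal T\phi=\Theta(P_\phi)$. The function $F$ and all its derivatives are bounded. Hence $\mathcal T$ is defined on all of $L^\infty(\mathcal I)$, has bounded range, and is a contraction with constant $c_0m\le\frac12$, where $c_0=\|\nabla\Theta\|_\infty\|F'\|_\infty$. By (3.2), its fixed point is $\eta'$.

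Suppose that $\eta$ is bounded in $W^{k,\infty}(\mathcal I)$ uniformly in $\alpha$. This holds for $k=1$. Since $\|\phi_s^{(j)}\|_\infty\le\|\phi^{(j)}\|_\infty$, the chain rule gives

$$\|(\mathcal T\phi)^{(j)}\|_\infty\le c_0m\,\|\phi^{(j)}\|_\infty+c_j\big(1+\|\phi\|_{W^{j-1,\infty}}\big)^j,\qquad1\le j\le k,$$

with the same $c_0$ for all $j$. By induction on $j$, the iterates $\mathcal T^n0$ are bounded in $W^{k,\infty}$, uniformly in $n$ and $\alpha$. So is their limit $\eta'$. Induction on $k$ now shows that $\eta$, and hence $P$, is smooth on the closed interval $\mathcal I$, with uniform bounds on each derivative.

*Step 4: Density and length.* The second identity in (3.2) reads

$$-\frac1{2\pi}\int\ln|t-s|\,d\rho(s)=\Phi(t):=2\Lambda(P(t))+\frac1{4\pi}\int\ln\big(1+(\eta')_s(t)^2\big)\,d\rho(s),\tag{3.3}$$

and $\|\Phi\|_{C^k(\mathcal I)}\le c_k$. Let $\hat\rho$ be the image of $\rho/m$ under $s\mapsto(s-t_0)/\ell$. For $|\zeta|\le1$, the Chebyshev polynomials satisfy the classical identities

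$$-\int\ln|\xi-\zeta|\,d\sigma(\xi)=\ln2,\qquad-\int\ln|\xi-\zeta|\,T_n(\xi)\,d\sigma(\xi)=\frac{T_n(\zeta)}n\quad(n\ge1).$$

Put $t=t_0+\ell\xi$ in (3.3) and integrate against $T_n\,d\sigma$. This yields

$$\frac m{2\pi}\ln\frac2\ell=\Phi(t_0)+O(\ell),\qquad\frac m{2\pi n}\int T_n\,d\hat\rho=\frac1\pi\int_0^\pi\Phi(t_0+\ell\cos\vartheta)\cos n\vartheta\,d\vartheta\quad(n\ge1).\tag{3.4}$$

Integration by parts bounds the last integral by $c_k\ell n^{-k}$ for every $k\ge1$. Hence

$$g=1+2\sum_{n\ge1}\Big(\int T_n\,d\hat\rho\Big)T_n$$

satisfies $\|g-1\|_{C^k}\le c_k\ell/m\to0$. The measures $g\sigma$ and $\hat\rho$ have the same moments, so they coincide.

Finally, $L=2\ell(1+\eta'(t_0)^2)^{1/2}(1+O(\ell))$ and $(\eta')_s(t_0)=\eta'(t_0)+O(\ell)$. The first identity in (3.4) therefore becomes

$$\frac m{2\pi}\ln\frac4L=2\Lambda(P(t_0))+O(\ell).$$

We also have $P(t_0)=\nabla^2f_\alpha(x_\alpha)+mF(\eta'(t_0))+O(\ell)$. The vector $\tau(t_0)$ is an eigenvector of $P(t_0)$ for the eigenvalue $\Lambda(P(t_0))$, and of $F(\eta'(t_0))$ for the eigenvalue $1/(8\pi)$. Consequently,

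$$\Lambda(P(t_0))=\Lambda\big(\nabla^2f_\alpha(x_\alpha)\big)+\frac m{8\pi}+O(\ell).$$

Since $\ell/m\to0$, the last two displays give (3.1). ∎

## 4. The three-dimensional case

Let $d\theta$ denote the uniform probability measure on the unit sphere of $\mathbb R^d$. For $a\in[0,\infty)^d$ and $A=\operatorname{diag}(a)$, let $E_a$ be the image of the closed unit ball under $A$, and let $\nu_a$ be the image of $d\theta$. Then $E_a=\operatorname{conv}\operatorname{supp}\nu_a$, and

$$\xi\in E_a\iff|\xi\cdot\theta|\le|A\theta|\ \text{ for all }\theta.\tag{4.1}$$

For $d=3$, the semiaxes of the limit shape are determined by the conditions

$$I_i(a):=\frac1{4\pi}\int\frac{\theta_i^2}{|A\theta|}\,d\theta\le\lambda_i,\quad\text{with equality if }a_i>0\qquad(i=1,2,3).\tag{4.2}$$

**Theorem 4.1.** *Let $d=3$ and let Assumption 1 hold. Then (4.2) has exactly one solution $a$. It satisfies $a_1,a_2>0$, and $a_3>0$ if and only if $\lambda_3<\lambda_1+\lambda_2$. The potential $N*\nu_a$ is continuous and equals its maximum $\kappa$ on $E_a$, so $\nu_a$ is the equilibrium measure of $E_a$.*

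*Let $\hat\mu$ be the image of $\mu/m$ under $x\mapsto(x-x_\alpha)/m$. As $\alpha\to\alpha_*$ with $\mu\neq0$, the following hold.*

(i) *$\hat\mu\overset*\rightharpoonup\nu_a$, and $\operatorname{conv}\operatorname{supp}\hat\mu\to E_a$ in the Hausdorff distance.*

(ii) *$\bar u_\alpha-\bar u_*-(N*\nu_a)\big((\cdot-x_\alpha)/m\big)\to0$ in $L^\infty(B)$.*

(iii) *If $\lambda_3>\lambda_1+\lambda_2$, then $\Sigma$ lies in a Lipschitz graph over the $(x_1,x_2)$-plane whose Lipschitz constant tends to zero.*

The proof rests on two lemmas about the limit problem. The first is stated for both dimensions, since it is needed again in section 6.

Let $Q$ be a symmetric matrix. We call a compactly supported probability measure $\nu$ with barycenter $0$ a *profile for $Q$* if, for some constant $c$, the function

$$W(\xi)=c+\tfrac12Q\xi\cdot\xi+K*\nu(\xi)$$

is nonnegative on $\mathbb R^d$ and vanishes on $\operatorname{supp}\nu$.

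**Lemma 4.2.** *There is at most one profile for $Q$. Further, let $\nu^n$ be probability measures with barycenter $0$ and uniformly bounded supports. Suppose that continuous functions $W^n\ge0$, defined on balls exhausting $\mathbb R^d$, vanish on $\operatorname{supp}\nu^n$ and satisfy*

$$W^n=c_n+\tfrac12Q\xi\cdot\xi+K*\nu^n+o(1)\quad\text{locally uniformly}$$

*with constants $c_n$. Then $\nu^n$ converges weakly-$*$ to the profile for $Q$, and $\operatorname{supp}\nu^n$ eventually lies in any given neighborhood of $\{W=0\}$.*

*Proof.* Let $\nu,\nu'$ be profiles with functions $W,W'$, and put $v=K*(\nu-\nu')$. Then

$$\int v\,d(\nu-\nu')=\int(W-W')\,d(\nu-\nu')\le0.$$

The mass and the first moments of $\nu-\nu'$ vanish, so $|\nabla^jv(\xi)|\le c|\xi|^{2-d-j}\ln|\xi|$ for large $|\xi|$ and $j\le3$. After mollification we may therefore integrate by parts twice, and the left-hand side equals $\|\Delta v\|_{L^2(\mathbb R^d)}^2$. Thus $\nu-\nu'=\Delta^2v=0$.

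The constants $c_n$ are bounded, since $W^n$ vanishes on $\operatorname{supp}\nu^n$. Every subsequence thus has a further subsequence along which $\nu^n\overset*\rightharpoonup\nu$ and $W^n\to W$ locally uniformly. The limit satisfies $W\ge0$ and $\int W\,d\nu=0$, so $\nu$ is the profile. Every limit of points in $\operatorname{supp}\nu^n$ is a zero of $W$. ∎

**Lemma 4.3.** *Let $d=3$. The assertions in the first paragraph of Theorem 4.1 hold. Moreover, $\nu_a$ is the profile for $H$, and $\{W=0\}=E_a$.*

*Proof.* The function

$$\Psi(y)=\sum_i\lambda_iy_i-\frac1{2\pi}\int\Big(\sum_iy_i\theta_i^2\Big)^{1/2}d\theta$$

is continuous and coercive on $[0,\infty)^3$. Write a minimizer as $y_i=a_i^2$. The one-sided partial derivatives of $\Psi$ there are $\lambda_i-I_i(a)\in[-\infty,\infty)$, so (4.2) holds. Any solution of (4.2) has at most one zero entry, since $a_j=a_k=0$ with $j\ne k$ would give $I_j(a)=\infty$. In particular, $1/|A\theta|$ is integrable.

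We have $|\xi|=2\int|\xi\cdot\theta|\,d\theta$. By Archimedes' theorem, the image of $\nu_a$ under $\xi\mapsto\xi\cdot\theta$ is uniform on $[-r,r]$, where $r=|A\theta|$. Furthermore,

$$\frac1{2r}\int_{-r}^r|t-s|\,ds=\frac{r^2+t^2-(|t|-r)_+^2}{2r}.$$

Combining these facts, we find

$$K*\nu_a(\xi)=\text{const}-\frac12\sum_iI_i(a)\xi_i^2+\frac1{8\pi}\int\frac{(|\xi\cdot\theta|-|A\theta|)_+^2}{|A\theta|}\,d\theta.\tag{4.3}$$

By (4.1) and (4.2), $\nu_a$ is a profile for $H$, and $\{W=0\}=E_a$. Lemma 4.2 then shows that $a$ is unique.

If all entries of a vector $a$ are positive, we can compute the Hessian of (4.3) at $0$ by means of (2.3). This gives

$$I_j(a)+I_k(a)-I_i(a)=\frac1{4\pi}\int\frac{a_i^2\theta_i^2}{|A\theta|^3}\,d\theta,\qquad\{i,j,k\}=\{1,2,3\}.$$

By dominated convergence, the identity persists when one entry vanishes. Apply it to the solution of (4.2). If all $a_i>0$, it gives $\lambda_3<\lambda_1+\lambda_2$. If $a_i=0$, it gives $\lambda_i\ge I_i(a)=\lambda_j+\lambda_k$, which forces $i=3$. In both cases $\sum_iI_i(a)=\kappa$.

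Applying $-\Delta$ to (4.3) yields

$$N*\nu_a(\xi)=\frac1{4\pi}\int_{\{|\xi\cdot\theta|\le|A\theta|\}}\frac{d\theta}{|A\theta|}$$

for almost every $\xi$. Since $A$ has rank at least two, the set $\{\theta:|\xi\cdot\theta|=|A\theta|\}$ is null for each $\xi$. Hence the right-hand side is continuous. The left-hand side is the limit of its ball averages at every point, so the identity holds everywhere. It shows that $N*\nu_a\le\kappa$, with equality on $E_a$. ∎

*Proof of Theorem 4.1.* (i) By Lemma 2.2, the supports of $\hat\mu$ are uniformly bounded. On $\Sigma$ we have $\nabla f_\alpha(x)=\nabla f_\alpha(x_\alpha)+H(x-x_\alpha)+o(m)$, so (2.5) gives $\nabla f_\alpha(x_\alpha)=o(m)$. Therefore

$$\hat w(\xi):=m^{-2}w(x_\alpha+m\xi)=c_\alpha+\tfrac12H\xi\cdot\xi+K*\hat\mu(\xi)+o(1),$$

with an error that tends to zero in $C^2_{\rm loc}$. Lemmas 4.2 and 4.3 give the weak-$*$ convergence, and they show that the supports eventually lie in any neighborhood of $E_a$. Conversely, every point of $\operatorname{supp}\nu_a$ is a limit of points in $\operatorname{supp}\hat\mu$. Hence the convex hulls converge.

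(ii) Since $U(x_\alpha+m\xi)=N*\hat\mu(\xi)$, it suffices by Lemma 2.1 to prove that $N*\hat\mu\to N*\nu_a$ uniformly. Put $N_\delta=\min\{N,(4\pi\delta)^{-1}\}$. For fixed $\delta>0$, we have $N_\delta*\hat\mu\to N_\delta*\nu_a$ uniformly. By Dini's theorem, $N_\delta*\nu_a\to N*\nu_a$ uniformly as $\delta\to0$.

The remainder $(N-N_\delta)*\hat\mu$ eventually vanishes at all points farther than $2\delta$ from $E_a$. At the other points, (2.5) gives

$$0\le(N-N_\delta)*\hat\mu\le\kappa-N_\delta*\nu_a+o(1).$$

As $N*\nu_a$ is continuous and equals $\kappa$ on $E_a$, we obtain

$$\lim_{\delta\to0}\ \limsup_{\alpha\to\alpha_*}\ \|(N-N_\delta)*\hat\mu\|_\infty=0.\tag{4.4}$$

This proves (ii).

(iii) On $B_{\delta/2}(0)$ we have $|\nabla^2K|\le c(N-N_\delta)$. Cutting off the kernel there and using (4.4), we see that $\nabla^2K*\hat\mu$ converges uniformly to the continuous function $\nabla^2K*\nu_a$. Now $E_a\subset\{\xi_3=0\}$, so (2.3) gives $(\nabla^2K*\nu_a)e_3=-\frac\kappa2e_3$ on $E_a$. Hence

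$$\nabla\partial_3\hat w=(\lambda_3-\lambda_1-\lambda_2)e_3+o(1)$$

almost everywhere in shrinking convex neighborhoods of $E_a$ that contain $\operatorname{supp}\hat\mu$. The Lipschitz function $\partial_3\hat w$ vanishes on this support. Any two of its points $\xi,\zeta$ therefore satisfy $|\xi_3-\zeta_3|\le o(1)|\xi-\zeta|$. ∎

## 5. Asymptotics at the critical parameter

We return to the first appearance of the control.

*Assumption 2.* The function $|p|$ attains its maximum only at $x_*$, and $p(x_*)=\alpha_0>0$. Near $x_*$, the function $u_d$ has the regularity required in Assumption 1, and $H=-\nabla^2p(x_*)$ is positive definite.

Then Assumption 1 holds with $\alpha_*=\alpha_0$, $\bar q_*=0$, and $\bar z_*=-p$.

*Remark 5.1.* Up to the sign of $u_d$, Assumption 2 holds with distinct eigenvalues for an open and dense set of $u_d\in C^\infty(\bar\Omega)$. Openness follows from elliptic estimates. For density, add to $p$ a small multiple of a smooth bump that has a unique maximum, with a suitable Hessian, at a point where $p=\|p\|_{L^\infty}$.

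Write the kernel of $S^2$ as

$$\int_\Omega G(x,\zeta)G(\zeta,y)\,d\zeta=K(x-y)+R(x,y).$$

The function $R$ is symmetric. It solves the elliptic equation $(\Delta_x^2+\Delta_y^2)R=0$, so it is smooth in $\Omega\times\Omega$. Recall that $x_*=0$, so that $k_0=R(0,0)$. For $d=2$ we also put

$$b=\nabla_xR(0,0),\qquad k_1=b\cdot H^{-1}b,\qquad M=\nabla_x^2R(0,0)+\nabla^3p(0)[H^{-1}b].$$

**Theorem 5.2.** *Let Assumption 2 hold, and let $\varepsilon=\alpha_0-\alpha\downarrow0$. Then $\bar q_\alpha=\mu\ne0$ for small $\varepsilon$, and*

$$m=\frac\varepsilon{k_0}+O(\varepsilon^2),\qquad\Sigma\subset B_{c\varepsilon}(x_*),\qquad\|\bar u_\alpha\|_{L^\infty(\Omega)}\to\kappa.$$

*If $d=2$ and $\lambda_1<\lambda_2$, then the length of the arc $\operatorname{supp}\bar q_\alpha$ satisfies (1.3) with*

$$C_0=4\exp\Big(-\frac12-4\pi M_{11}+\frac{6\pi\lambda_1k_1}{k_0}\Big).$$

*Proof.* The zero control violates (2.1) for $\alpha<\alpha_0$. Since $\bar z_\alpha\to-p$ uniformly, the whole support of $\bar q_\alpha$ shrinks to $\{0\}$. Thus $\bar q_\alpha=\mu\neq0$, and

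$$f_\alpha=\alpha-p+\int R(\cdot,y)\,d\mu(y).\tag{5.1}$$

Let $x\in\Sigma$. The equation $\nabla w(x)=0$ gives $\nabla p(x)=O(m)$, and hence $x=O(m)$. The equation $w(x)=0$ then gives $\varepsilon=k_0m+O(m^2)$. Outside $B$ the state is $O(m)$. The limit of its maximum norm therefore follows from Lemmas 2.1 and 2.2 for $d=2$, and from Theorem 4.1 for $d=3$.

Let $d=2$. Then $D$ is smaller than any power of $m$. So (2.4), (2.5), and (5.1) imply

$$\alpha-p(x_\alpha)+mR(x_\alpha,x_\alpha)=O(m^3),\qquad-\nabla p(x_\alpha)+m\nabla_xR(x_\alpha,x_\alpha)=O(m^3).$$

The second equation gives $x_\alpha=-mH^{-1}b+O(m^2)$. Since $R(x,x)=k_0+2b\cdot x+O(|x|^2)$, the first gives $\varepsilon=k_0m-\frac32k_1m^2+O(m^3)$. Therefore

$$\frac1m=\frac{k_0}\varepsilon-\frac{3k_1}{2k_0}+O(\varepsilon),\qquad\nabla^2f_\alpha(x_\alpha)=H+mM+O(m^2).\tag{5.2}$$

If $\lambda_1<\lambda_2$, then $\Lambda(\nabla^2f_\alpha(x_\alpha))=\lambda_1+mM_{11}+O(m^2)$. Inserting this and (5.2) into (3.1) proves the last claim. ∎

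## 6. Extension to equal eigenvalues

The planar case $\lambda_1=\lambda_2$ includes radially symmetric data. Here the shape is decided by the matrix $M$. Rotate the coordinates so that the trace-free part of $M$ is

$$M^\circ=\frac\delta{8\pi}\operatorname{diag}(-1,1),\qquad\delta\ge0.$$

**Theorem 6.1.** *Let $d=2$, and let Assumption 2 hold with $\lambda_1=\lambda_2$. Put $s=\exp(-4\pi\lambda_1/m-2\pi\operatorname{tr}M)$, and let $\hat\mu$ be the image of $\bar q_\alpha/m$ under $x\mapsto(x-x_\alpha)/s$. Then $\hat\mu\overset*\rightharpoonup\nu_a$ and $\operatorname{conv}\operatorname{supp}\hat\mu\to E_a$ as $\alpha\uparrow\alpha_0$, where*

$$a=(1+\delta,\,1-\delta)\ \text{ if }\delta<1,\qquad a=\big(2e^{(\delta-1)/2},\,0\big)\ \text{ if }\delta\ge1.$$

*In particular, $D\sim C\exp(-4\pi\lambda_1k_0/\varepsilon)$ for some $C>0$.*

*Proof.* By (2.6) and (5.2), we have $D\le cs$. Then (2.5) gives $\nabla f_\alpha(x_\alpha)=O(s^2)$. Using $K(s\xi)=s^2K(\xi)+\frac{s^2\ln s}{8\pi}|\xi|^2$ and (5.2), we obtain

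$$\frac{w(x_\alpha+s\xi)}{ms^2}=c_\alpha+\tfrac12M^\circ\xi\cdot\xi+K*\hat\mu(\xi)+o(1)$$

locally uniformly. By Lemma 4.2, it remains to show that $\nu_a$ is a profile for $M^\circ$ with zero set $E_a$.

Up to a multiple of $|\xi|^2$, the kernel $K(\xi)$ equals $\frac1{4\pi}\int(\xi\cdot\theta)^2\ln|\xi\cdot\theta|\,d\theta$. The image of $\nu_a$ under $\xi\mapsto\xi\cdot\theta$ is the arcsine law on $[-r,r]$, where $r=|A\theta|$. Its convolution with $t^2\ln|t|$ is even and has the second derivative

$$2\ln(r/2)+3+2\operatorname{arcosh}\max\{1,|t|/r\}.$$

Hence $K*\nu_a=\text{const}+\frac12Q_a\xi\cdot\xi+Z_a$, where $Z_a\ge0$ vanishes exactly on $E_a$ by (4.1). The matrix $Q_a$ depends continuously on $a\in(0,\infty)\times[0,\infty)$.

For $a_2>0$, we evaluate the Hessian at $0$ by means of (2.3) and the elementary integrals

$$\int\ln|A\theta|\,d\theta=\ln\frac{a_1+a_2}2,\qquad\int\frac{a_1^2\theta_1^2}{|A\theta|^2}\,d\theta=\frac{a_1}{a_1+a_2}.$$

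The result, which extends to $a_2=0$ by continuity, is

$$Q_a=\frac1{4\pi}\ln\Big(\frac{a_1+a_2}2\Big)\mathrm{Id}+\frac1{8\pi}\,\frac{a_1-a_2}{a_1+a_2}\operatorname{diag}(1,-1).$$

For the stated $a$, the matrix $M^\circ+Q_a$ vanishes if $\delta<1$ and equals $\operatorname{diag}(0,(\delta-1)/(4\pi))$ if $\delta\ge1$. In both cases $\nu_a$ is the required profile. The last assertion follows from $D\sim2a_1s$ and (5.2). ∎

## 7. A consequence for the discretization

Let $V_h$ be the space of linear finite elements on a shape regular, quasi-uniform triangulation as in [12], covering $B$. Let $\bar u_{\alpha,h}\in V_h$ be the discrete optimal state of [5, 12]. In the plane, the control is smaller than a cell as long as $\varepsilon$ is below a fixed multiple of $1/|\ln h|$. This makes the first order estimate of [12] sharp up to logarithms, as an estimate uniform in $\alpha$, even for one fixed smooth desired state.

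**Corollary 7.1.** *Let $d=2$, let $u_d\in L^\infty(\Omega)$, and let Assumption 2 hold. Then for small $h$,*

$$\frac{c\,h}{|\ln h|}\le\sup_{\alpha_0/2\le\alpha\le\alpha_0}\|\bar u_\alpha-\bar u_{\alpha,h}\|_{L^2(\Omega)}\le C\,h|\ln h|.$$

*Proof.* The upper bound is [12, Theorem 5.1]. The constant in its proof depends on $\alpha$ only through the norms of the continuous and discrete controls, and these are at most $\|u_d\|^2_{L^2}/(2\alpha)$.

For the lower bound, take $\varepsilon=2\pi\lambda_1k_0/|\ln h|$. By Lemma 2.2 and Theorem 5.2, we have $m\sim2\pi\lambda_1/|\ln h|$ and $D=h^{2+o(1)}$. A cell containing $x_\alpha$ contains a disc $B'$ of radius $ch$ at distance at least $ch$ from $x_\alpha$. At its center $y$,

$$\nabla^2\bar u_\alpha(y)=m\nabla^2N(y-x_\alpha)+O(mDh^{-3})+O(m),$$

so $|\nabla^2\bar u_\alpha(y)|\ge cmh^{-2}$. On $B'$, the function $\bar u_{\alpha,h}$ is affine and the error is harmonic. Interior estimates give

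$$\|\bar u_\alpha-\bar u_{\alpha,h}\|_{L^2(B')}\ge ch^3|\nabla^2\bar u_\alpha(y)|\ge cmh,$$

which is the lower bound. ∎

## 8. Examples

**8.1. Example for $d=2$.** Let $\Omega$ be the unit disc and $u_d=6-2x_1^2-14x_2^2$. Then $p=(1-|x|^2)(1-x_2^2)$, so $\alpha_0=1$ and $H=\operatorname{diag}(2,4)$. Since $R(\cdot,0)\equiv1/(8\pi)$, we have $k_0=1/(8\pi)$, $b=0$, and $M=0$. For $\alpha$ just below $1$, Theorem 3.1 and symmetry show that the support is a segment of the $x_1$-axis. As $\alpha\uparrow1$,

$$\|\bar q_\alpha\|_{\mathcal M}\sim8\pi(1-\alpha),\qquad L\sim4e^{-1/2}\,e^{-1/(1-\alpha)},\qquad\|\bar u_\alpha\|_{L^\infty(\Omega)}\to4.$$

The asymptotic expression for $L$ is about $10^{-4}$ at $\alpha=0.9$ and about $5\cdot10^{-9}$ at $\alpha=0.95$.

**8.2. Example for $d=3$.** Let $\Omega$ be an ellipsoid with semiaxes $r_1\ge r_2\ge r_3$, and let $u_d\equiv1$. Then $p$ is quadratic, and $\lambda_i=r_i^{-2}/\sum_jr_j^{-2}$. The limit profile is an ellipsoidal shell if

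$$r_3^{-2}<r_1^{-2}+r_2^{-2},$$

and a flat disc otherwise. For spheroids with $r_1=r_2=1$, the transition occurs at $r_3=1/\sqrt2$. For the unit ball we have $\alpha_0=1/6$, $k_0=1/(12\pi)$, and $a_i=1/(4\pi)$, so the shell has radius asymptotic to $3(\alpha_0-\alpha)$.

## REFERENCES

[1] I. I. Argatov, *Indentation of a rigid body into an elastic plate*, J. Appl. Mech. Tech. Phys., 42 (2001).

[2] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[3] J. A. Carrillo, J. Mateu, M. G. Mora, L. Rondi, L. Scardia, and J. Verdera, *The ellipse law: Kirchhoff meets dislocations*, Comm. Math. Phys., 373 (2020), pp. 507–524.

[4] J. A. Carrillo and R. Shu, *Minimizers of 3D anisotropic interaction energies*, Adv. Calc. Var., 17 (2024).

[5] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

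[6] D. Chafaï, E. B. Saff, and R. S. Womersley, *Threshold condensation to singular support for a Riesz equilibrium problem*, Anal. Math. Phys., 13 (2023).

[7] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[8] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[9] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[10] L. A. Galin, *On the pressure of a rigid body on a plate* (in Russian), Prikl. Mat. Mekh., 12 (1948).

[11] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, Berlin, 1972.

[12] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

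[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.
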